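# Variance-Reduced Stochastic EM with Persistent Markov Chains: Sharp Stability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Approximation EM algorithm (SAEM) is usually run with one persistent Markov chain per observation, and any well-mixing sampler will do. Karimi and Li (2022) accelerate SAEM with a control variate and a second timescale. We ask which samplers survive this modification. The answer depends on the fraction $\lambda$ of missing information. Without the control variate, a nondegenerate likelihood maximizer is stable for every uniformly mixing sampler. With it, this holds for $\lambda<1/2$, and for systematic-scan Gibbs samplers with $m$ blocks it holds for
$$\lambda<\Big(1+\cos^{m+1}\tfrac{\pi}{m+1}\Big)^{-1},$$
which is $8/9$ for two blocks. Both thresholds are sharp: beyond them the iterates can be expelled from the maximizer of a concave log-likelihood. For reversible samplers we give an explicit criterion. For random-scan Gibbs and other data augmentation samplers we prove a global finite-time bound with no restriction on $\lambda$. We also compute the gain from the control variate in the stable case.

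## 1 Introduction

A latent variable model is commonly fitted to observations $y_1,\dots,y_n$ by minimizing
$$\overline{\mathcal L}(\theta)=\mathrm{Pen}(\theta)-\frac1n\sum_{i=1}^n\log\int f(z,y_i;\theta)\,\mu(dz),\qquad f(z,y;\theta)=h(z,y)\,e^{\langle S(z,y),\phi(\theta)\rangle-\psi(\theta)},$$
where $\mathrm{Pen}$ is a regularizer and $S$ takes values in $\mathbb R^d$. The EM algorithm (Dempster et al., 1977) alternates an E-step, which averages $S$ over the posteriors $p(z|y_i;\theta)$, with the M-step
$$\bar\theta(s)=\arg\min_\theta\{\mathrm{Pen}(\theta)+\psi(\theta)-\langle s,\phi(\theta)\rangle\}.$$

Two devices make the E-step affordable. When the posteriors are intractable, one keeps a Markov chain for each observation and advances it by one transition per visit. When $n$ is large, one visits a single observation at a time and adds a control variate, which permits a stepsize of order $n^{-2/3}$.

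These devices rest on opposite premises. The first is justified when the parameter moves slowly compared with the chains. The second performs the equivalent of $n^{1/3}$ EM steps between two transitions of a given chain. This paper studies when they can be combined.

### 1.1 Prior Work

SAEM is due to Delyon et al. (1999). Kuhn and Lavielle (2004) proved its convergence with persistent chains, and Kuhn et al. (2020) treated mini-batches. Both results concern fixed $n$ and vanishing stepsizes. Finite-time bounds under Markovian noise appear in Karimi et al. (2019a) and Gruffaz et al. (2024). Applied here, they would treat all $n$ latent variables as one chain, whose relaxation time is of order $n$. They do not address stepsizes much larger than $1/n$.

Incremental EM goes back to Neal and Hinton (1998). Variance-reduced versions with exact expectations were studied by Chen et al. (2018), Karimi et al. (2019b) and Fort et al. (2020, 2021). Fort and Moulines (2021) allow Monte Carlo approximations, whose error is controlled by the number of draws per evaluation.

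The closest work is Karimi and Li (2022), who introduced the fast incremental two-timescale method fiTTEM. Their bounds contain the Monte Carlo error as an additive term, which does not vanish with one transition per visit. To our knowledge, the feedback between a control variate and persistent chains has not been analyzed.

### 1.2 Contributions

- We give a stability criterion for fiTTEM with persistent chains, and a criterion for expulsion from the maximizer. Both concern the stochastic algorithm itself and allow non-reversible samplers (Theorem 1).
- We derive sharp thresholds on the missing information for general and systematic-scan samplers, and an explicit criterion for reversible ones (Theorem 2).
- We show that, in the stable case, the control variate removes exactly the lag-zero term from the sum of autocovariances that governs the transient (Theorem 3).
- We prove a global finite-time bound for data augmentation samplers on nonconvex objectives (Theorem 4).

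Section 2 defines the algorithm and Section 3 states the results. Section 4 outlines the arguments and Section 5 gives examples. Complete proofs are in the Appendix.

## 2 Two-Timescale Stochastic EM with Persistent Chains

### 2.1 Markov Chain Sampling and the Fast Incremental Update

For each statistic $s$ and observation $y$, let $P_s$ be a Markov kernel on $\{z:h(z,y)>0\}$ that leaves $p(\cdot|y;\bar\theta(s))$ invariant. We suppress its dependence on $y$. All spaces are standard Borel.

**Algorithm 1.** Fix $\chi\in\{0,1\}$ and $\hat s_0=\tilde s_0$. Draw independent $z_i\sim q_{0,i}$. For $k=0,1,\dots$:

1. Draw $i$ and $j$ independently and uniformly from $\{1,\dots,n\}$.
2. Draw $z'\sim P_{\hat s_k}(z_i,\cdot)$ and form the proxy
$$\mathcal S_{k+1}=\frac1n\sum_{l=1}^nS(z_l,y_l)+\chi\,\big(S(z',y_i)-S(z_i,y_i)\big).$$
3. Replace $z_j$ by a draw from $P_{\hat s_k}(z_j,\cdot)$.
4. Set $\tilde s_{k+1}=\tilde s_k+\rho(\mathcal S_{k+1}-\tilde s_k)$ and $\hat s_{k+1}=\hat s_k+\gamma_{k+1}(\tilde s_{k+1}-\hat s_k)$.

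The parameter estimate is $\bar\theta(\hat s_k)$, and an epoch is $n$ iterations. For $\chi=1$ this is fiTTEM, with each Monte Carlo draw obtained by one transition from the stored state. For $\chi=0$ the control variate is dropped, leaving the incremental SAEM proxy with the same stepsizes.

### 2.2 Mean Dynamics on the Two Timescales

For a family $q=(q_1,\dots,q_n)$ of signed measures, write
$$qf=\frac1n\sum_i\int f(z,y_i)\,q_i(dz),\qquad \|q\|=\max_i\|q_i\|,$$
where $\|q_i\|$ is the total variation norm. Let $\pi_s$ be the family of posteriors at $\bar\theta(s)$. Let $\hat q_k$ be the family of point masses at the stored states. We compare $\hat q_k$ with
$$q_{k+1}=q_k+n^{-1}(q_kP_{\hat s_k}-q_k).\tag{1}$$
With $P^1=P$ and $P^0=I$, the algorithm satisfies
$$\tilde s_{k+1}=\tilde s_k+\rho\,\big(q_kP^\chi_{\hat s_k}S-\tilde s_k+e_k+\xi_{k+1}\big),\qquad e_k=(\hat q_k-q_k)P^\chi_{\hat s_k}S,\tag{2}$$
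where $\xi_{k+1}$ is a martingale difference. When $\chi=1$, the drift in (2) reacts to the current parameter before the stored chains have had time to move.

## 3 Stability and Finite Time Analysis

### 3.1 Assumptions and Intermediate Lemmas

The constants $C,c>0$ may change from line to line and do not depend on $n$. The notation $o(1)$ refers to $n\to\infty$.

**A1.** $S$ is bounded. The M-step is well defined on a bounded open convex set $\mathsf S\ni\hat s_0$. On this set $\phi\circ\bar\theta$ has a Lipschitz symmetric Jacobian $B(s)$, with eigenvalues in $[\upsilon_{\min},\upsilon_{\max}]\subset(0,\infty)$.

**A2.** Put $\bar P_s=(I+P_s)/2$. There is $\beta\in(0,1)$ such that, uniformly in $y$, $z$ and parameters in $\mathsf S$,
$$\|P_s(z,\cdot)-P_{s'}(z,\cdot)\|\le C|s-s'|,\qquad \|w\bar P_{s_1}\cdots\bar P_{s_l}\|\le C\beta^l\|w\|$$
for every signed measure $w$ of zero mass.

**A3.** $\rho=\rho_0n^{-2/3}$ for a fixed $\rho_0>0$. The $\gamma_k\in[\underline\gamma_n,1]$ are deterministic, and $\rho/\underline\gamma_n\to0$.

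The order of $\rho$ is the one prescribed by Karimi and Li. If A3 holds only up to some iteration, our results hold up to that iteration. This covers $\gamma_k=1$, and also their schedules $k^{-0.5}$ and $k^{-0.6}$ over any bounded number of epochs. The algorithm is halted if $\hat s_k$ leaves $\mathsf S$.

Under A1, the function $V=\overline{\mathcal L}\circ\bar\theta$ has gradient $B(s)(s-\pi_sS)$ (Delyon et al., 1999). The gap $d_k=\tilde s_k-\hat s_k$ satisfies
$$d_{k+1}=(1-\gamma_{k+1})(d_k+\tilde s_{k+1}-\tilde s_k),\qquad |d_k|\le C\rho/\underline\gamma_n=o(1).\tag{3}$$

Our first lemma says that the stored states follow (1) however fast the parameter moves. Put $K_n=\exp(\log^2n)$.

**Lemma 1.** *Assume A1–A2. Let $(f_s)_{s\in\mathsf S}$ be uniformly bounded functions, Lipschitz in $s$ for the supremum norm. For any adapted $\mathsf S$-valued sequence $(\hat s_k)$, with probability at least $1-1/K_n$,*
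$$\max_{k\le K_n}\sup_s|(\hat q_k-q_k)f_s|\le Cn^{-1/2}\log^2n .$$

The local results concern a point $s_\star\in\mathsf S$. Write $P,B,\pi_\star$ for $P_s,B(s),\pi_s$ at $s_\star$. Let $\mathbb E_\star$ average over $y$ from the data distribution and $z\sim p(\cdot|y;\bar\theta(s_\star))$. Define
$$S^\circ=S-\mathbb E_\star[S\,|\,y],\qquad C_l=\mathbb E_\star[(P^lS^\circ)S^{\circ\top}],\qquad\lambda=\lambda_{\max}(C_0B).$$
Thus $C_l$ is the lag-$l$ autocovariance of the sampler. The number $\lambda$ is the fraction of missing information, which is also the local rate of batch EM.

**A4.** The observations are i.i.d., $\mathbb E_\star S=s_\star$, and $\lambda<1$.

A4 says that $s_\star$ is a nondegenerate local minimizer of the population objective. Statements under A4 hold for almost every data sequence.

On the disc $\mathbb D=\{\zeta\in\mathbb C:|\zeta-\frac12|\le\frac12\}$, define
$$H(\zeta)=\mathbb E_\star\big[\big((I-P)(I-\zeta P)^{-1}S^\circ\big)S^{\circ\top}\big]B,\qquad J=H(0)=(C_0-C_1)B .$$
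We have $I-\zeta P=(1+\zeta)I-2\zeta\bar P$, and $|2\zeta|\le|1+\zeta|$ on $\mathbb D$. By A2, the inverse therefore exists on bounded functions centered given $y$, and $H$ is analytic near $\mathbb D$.

**Lemma 2.** *Assume A1, A2 and A4. With $c_0=2(1-\beta)$,*
$$\|q_k-\pi_\star\|\le Ce^{-c_0k/n}\|q_0-\pi_\star\|+\frac Cn\sum_{t<k}e^{-c_0(k-t)/n}|\hat s_t-s_\star|.\tag{4}$$
*If $|s-s_\star|$, $|s'-s_\star|$ and $\|q-\pi_\star\|$ are at most $\varepsilon$, then*
$$|qP_sS-qP_{s'}S-J(s-s')|\le(C\varepsilon+o(1))\,|s-s'|.\tag{5}$$

The instantaneous response of the proxy is thus $J$, whereas that of the exact E-step is $C_0B$. Negative autocorrelation amplifies it.

### 3.2 Local Stability and Sharp Thresholds

We call $s_\star$ **stable** if there is $\delta_0>0$ with the following property. Whenever $|\hat s_0-s_\star|$ and $\|q_0-\pi_\star\|$ are at most $\delta\le\delta_0$, with probability $1-o(1)$,
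$$|\hat s_k-s_\star|\le C\delta e^{-ck/n}+o(1)\qquad\text{for all }k\le K_n .$$

We call $s_\star$ **repelling** if there are $\varepsilon,T>0$ such that, uniformly over initializations and over $k_0$,
$$\mathbb P\big(|\hat s_k-s_\star|\le\varepsilon\ \text{ for all }k_0\le k\le k_0+Tn\big)\to0 .$$

**Theorem 1.** *Assume A1–A4.*

*(i) Suppose that all eigenvalues of $\chi J$ have real part less than $1$, and that $\det(I-\zeta^{1-\chi}H(\zeta))\ne0$ on $\mathbb D$. Then $s_\star$ is stable.*

*(ii) Suppose that $\chi=1$, and that $J$ has an eigenvalue of real part greater than $1$ and none of real part equal to $1$. Then $s_\star$ is repelling.*

An *$m$-block scan*, $m\ge2$, resamples $m$ blocks of $z$ from their conditional distributions in a fixed order. Put
$$\kappa_m=\cos^{m+1}\frac{\pi}{m+1},\qquad\lambda_m=\frac1{1+\kappa_m}.$$
Then $\lambda_2=8/9$, $\lambda_3=4/5$ and $\lambda_m\to1/2$.

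**Theorem 2.** *Assume A1–A4. If $\chi=0$, then $s_\star$ is stable for every sampler. If $\chi=1$, the following hold.*

*(i) Let $P$ be reversible. Then $s_\star$ is stable if $B^{-1}-C_0+C_1$ is positive definite. It is repelling if this matrix is invertible and has a negative eigenvalue.*

*(ii) The point $s_\star$ is stable for every sampler if $\lambda<1/2$, and for every $m$-block scan if $\lambda<\lambda_m$.*

*(iii) For every $\lambda\in(1/2,1)$, there are a finite model with concave log-likelihood and missing information $\lambda$, and a reversible sampler, for which $s_\star$ is repelling. The same holds with an $m$-block scan for every $\lambda\in(\lambda_m,1)$.*

**Remark.** The matrix in (i) is the observed information, in the natural parameter, plus the lag-one autocovariance. Reversible samplers with nonnegative spectrum are therefore stable for all $\lambda<1$. They include the independence sampler (Liu, 1996), Gaussian random-walk Metropolis (Baxendale, 2005), and any reversible kernel applied twice.

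The next result measures the gain from the control variate by the error accumulated during the transient.

**Theorem 3.** *Under the hypotheses of Theorem 1(i), let $q_0=\pi_{\hat s_0}$ with $\delta=|\hat s_0-s_\star|$ small. For fixed $T$,*
$$\frac1n\sum_{k<Tn}(\hat s_k-s_\star)=(I-C_0B)^{-1}\Big(\sum_{l\ge\chi}C_l\Big)B\,(\hat s_0-s_\star)+O(\delta^2+\delta e^{-cT})+o_{\mathbb P}(1),$$
*where the series is summed in the sense of Abel.*

With exact sampling and $\chi=1$ the leading term vanishes, reflecting convergence within a vanishing fraction of an epoch. For a scalar statistic and a general chain, put $\tau_{\rm int}=\sum_{l\ge0}C_l/C_0$. The control variate multiplies the leading term by $1-1/\tau_{\rm int}$, so it gains little when the chain mixes slowly.

### 3.3 Global Convergence for Data Augmentation Samplers

An *augmentation sampler* draws $u\sim U(z,\cdot)$ from a kernel that does not depend on the parameter. It then draws $z'$ from the posterior conditioned on $u$. Examples are exact sampling, Barker's algorithm with a fixed symmetric proposal, and random-scan Gibbs. In the last case, $u$ consists of the chosen block's index and the other coordinates.

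**Theorem 4.** *Assume A1–A3, let $\chi=1$, and let $P_s$ be an augmentation sampler. Suppose that $\tilde s_k\in\mathsf S$ for all $k$. Put*
$$\Delta=V(\hat s_0)-\inf_{\mathsf S}V+\frac1n\sum_i\mathrm{KL}(q_{0,i}\,\|\,\pi_{\hat s_0,i}).$$
*Then, for all large $n$ and all $1\le K\le K_n$,*
$$\frac1K\sum_{k<K}\mathbb E|\nabla V(\hat s_k)|^2\le C\Big(\frac{n\Delta}K+n^{-1/3}\Big).$$

Karimi and Li also assume that the iterates stay in $\mathsf S$. Here this is automatic if $\mathsf S$ contains the closed ball of radius $3\sup|S|$ about the origin.

## 4 Proof Sketches

**Theorems 1 and 3.** Eliminating the chains from the linearized dynamics leaves a fast linear recursion driven by a slow convolution. The two conditions in Theorem 1(i) make each of them stable. In (ii), the fast recursion has an unstable equilibrium that moves with the chains, and the sampling noise pushes the iterate off it. Theorem 3 follows by summing (1) against a solution of the Poisson equation.

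**Theorem 2.** If the numerical range of $P$ lies in the ellipse with focus $0$ and vertices $1$ and $-\kappa$, then both stability conditions hold for $\lambda<1/(1+\kappa)$. A scan is a product of $m$ orthogonal projections, and we show that $\kappa=\kappa_m$ works.

**Theorem 4.** We use the free energy of Neal and Hinton (1998), with the auxiliary variable $u$ in place of the latent variable. Its gradient involves exactly the mean of the variance-reduced proxy, and the chain update also decreases it.

## 5 Applications

### 5.1 Gaussian Mixture Models

Karimi and Li test their methods on a mixture of $\mathcal N(\frac12,1)$ and $\mathcal N(-\frac12,1)$. Keep these components fixed and estimate the weight of the first, with true value $1/2$ and no penalty. The log-likelihood is concave in the weight. We have $S=\mathbf 1\{z=1\}$, $\bar\theta(s)=s$ and $B=4$.

Write $p=p(z=1|y)$. Exact label draws give $J=\lambda=4\,\mathbb E[p(1-p)]<1$, so the maximizer is stable.

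Now propose the other label and accept it by the Metropolis rule. The lazy kernel contracts zero-mass measures by a factor of at most $1/2$, so A2 holds near $s_\star$. At a fixed parameter this sampler has smaller asymptotic variance than exact sampling (Peskun, 1973). However, $C_0-C_1=\mathbb E\min(p,1-p)$ is the Bayes classification error, and
$$J=4\,\mathbb P\big(\mathcal N(0,1)>\tfrac12\big)\approx1.234 .$$
By Theorem 1(ii), this more efficient sampler makes the maximizer repelling.

### 5.2 Exponential Families with Missing Records

Let $z$ have law proportional to $e^{\theta S(z)}$ on a finite set, with $S$ scalar and true value $\theta=0$. With probability $\lambda$ the record is missing, and otherwise $y=z$. The log-likelihood is concave, $B=1/\mathrm{Var}(S)$, and $C_0=\lambda\mathrm{Var}(S)$. The fraction of missing information is therefore $\lambda$. If $r_1$ is the lag-one autocorrelation of $S$ for the sampler used on missing records, then
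$$J=\lambda(1-r_1).\tag{6}$$

For example, let $z=(z^{(1)},z^{(2)})$ be a pair of distinct elements of $\{1,2,3\}$. Take $S=f(z^{(1)})+f(z^{(2)})$ with $f=\mathbf 1_{\{1\}}-\frac13$. The two-block scan gives $PS=-f(z^{(2)})/4$ and $r_1=-1/8$. On this six-state model, the maximizer is stable under the scan for $\lambda<8/9$ and repelling for $\lambda>8/9$. Under the random scan it is stable for every $\lambda<1$.

## 6 Conclusion

Once a control variate lets the parameter outrun the chains, good mixing no longer guarantees stability. The sign of the sampler's autocorrelation matters, and systematic and random scans behave differently. A reversible kernel can be made locally safe by applying it twice, and augmentation samplers have a global guarantee.

We have not treated the boundary cases of Theorem 1, the necessity of its determinant condition for non-reversible samplers, or the late phase in which $\gamma_k$ falls below $\rho$. The epoch-based variant vrTTEM needs a separate analysis.

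## References

- Baxendale, P. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15.
- Chen, J., Zhu, J., Teh, Y. W., Zhang, T. (2018). Stochastic expectation maximization with variance reduction. *NeurIPS*.
- Delyon, B., Lavielle, M., Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.
- Dempster, A., Laird, N., Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Fort, G., Gach, P., Moulines, E. (2021). Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.
- Fort, G., Moulines, E. (2021). The perturbed prox-preconditioned SPIDER algorithm for EM-based large scale learning. arXiv:2105.11732.
- Fort, G., Moulines, E., Wai, H.-T. (2020). A stochastic path-integrated differential estimator expectation maximization algorithm. arXiv:2012.01929.
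- Gripenberg, G., Londen, S.-O., Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.
- Gruffaz, S., Kim, K., Durmus, A., Gardner, J. (2024). Stochastic approximation with biased MCMC for expectation maximization. arXiv:2402.17870.
- Karimi, B., Li, P. (2022). A class of two-timescale stochastic EM algorithms for nonconvex latent variable models. arXiv:2203.10186.
- Karimi, B., Miasojedow, B., Moulines, E., Wai, H.-T. (2019a). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.
- Karimi, B., Wai, H.-T., Moulines, E., Lavielle, M. (2019b). On the global convergence of (fast) incremental expectation maximization methods. arXiv:1910.12521.
- Kuhn, E., Lavielle, M. (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* 8.
- Kuhn, E., Matias, C., Rebafka, T. (2020). Properties of the stochastic approximation EM algorithm with mini-batch sampling. arXiv:1907.09164.
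- Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6.
- Neal, R., Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- Peskun, P. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60.
- Schweitzer, P. (1968). Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5.
- Swartworth, W., Needell, D., Ward, R., Kong, M., Jeong, H. (2023). Nearly optimal bounds for cyclic forgetting. *NeurIPS*.

## Appendix A. Proofs of the Intermediate Lemmas

### A.1 Proof of Lemma 1

Put $\nu_k=\hat q_k-q_k$. For bounded real $f$,
$$\nu_{k+1}f=(1-\tfrac2n)\,\nu_kf+\tfrac2n\,\nu_k\bar P_{\hat s_k}f+\tfrac1n\,\eta_{k+1}(f),$$
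where $\eta_{k+1}(f)$ is a martingale difference, linear in $f$ and bounded by $4\|f\|_\infty$. Hence
$$\nu_kf=M_k(f)+\frac2n\sum_{t<k}(1-\tfrac2n)^{k-1-t}\,\nu_t\bar P_{\hat s_t}f,\tag{7}$$
where
$$M_k(f)=(1-\tfrac2n)^k\nu_0f+\frac1n\sum_{t<k}(1-\tfrac2n)^{k-1-t}\eta_{t+1}(f).$$
We have $|M_k(f)|\le4\|f\|_\infty$. For fixed $f$, the Azuma–Hoeffding inequality gives
$$\mathbb P(|M_k(f)|>x)\le2\exp(-cnx^2/\|f\|_\infty^2).$$

Let $\mathcal G_l$ be the class of functions $\bar P_{s_1}\cdots\bar P_{s_l}f_s$, and let $L=\lceil\log n/\log(1/\beta)\rceil$. These functions are uniformly Lipschitz in each of their $l+1$ parameters. Thus $\bigcup_{l\le L}\mathcal G_l$ has a $1/n$-net of size $\exp(C\log^2n)$ for the supremum norm. By a union bound, with probability at least $1-1/K_n$, we have $|M_k(f)|\le Cn^{-1/2}\log n$ for all $f$ in this union and all $k\le K_n$.

Put $a_l=\max_{k\le K_n}\sup_{f\in\mathcal G_l}|\nu_kf|$. On this event, (7) gives $a_l\le a_{l+1}+Cn^{-1/2}\log n$. Each component of $\nu_k$ has zero mass, so A2 gives $a_L\le C\beta^L\le C/n$. Summing over $l<L$ proves the lemma. ∎

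### A.2 Proof of Lemma 2

Let $R_s=(1-\frac2n)I+\frac2n\bar P_s$, so that $q_{k+1}=q_kR_{\hat s_k}$. Expanding the product and using A2 gives, for zero-mass $w$,
$$\|wR_{s_1}\cdots R_{s_j}\|\le Ce^{-c_0j/n}\|w\|.\tag{8}$$
Now (4) follows from
$$q_{k+1}-\pi_\star=(q_k-\pi_\star)R_{\hat s_k}+n^{-1}\pi_\star(P_{\hat s_k}-P).$$

The Jacobian of $s\mapsto\pi_sf$ is the averaged posterior covariance of $f$ and $S$, multiplied by $B(s)$. It is Lipschitz by A1. Thus, for $s,s'$ within $\varepsilon$ of $s_\star$,
$$(\pi_s-\pi_{s'})f=\pi_\star[fS^{\circ\top}]B(s-s')+O(\varepsilon\|f\|_\infty|s-s'|).\tag{9}$$
Likewise $\|\pi_s-\pi_{s'}\|\le C|s-s'|$. Invariance gives the standard perturbation identity (cf. Schweitzer, 1968)
$$q(P_s-P_{s'})=(\pi_s-\pi_{s'})(I-P_{s'})+(q-\pi_s)(P_s-P_{s'}).$$
The last term is $O(\varepsilon|s-s'|)$, and so is the cost of replacing $P_{s'}$ by $P$ in the first term. Applying (9) to $f=(I-P)S$ and using the law of large numbers proves (5). ∎

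## Appendix B. Proofs of the Local Results

### B.1 Proof of Theorem 1(i)

We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). Let $b\in L^1(\mathbb R_+)$ be matrix-valued with Laplace transform $\hat b$, and suppose $\det(I-\hat b(x))\neq0$ for $\operatorname{Re}x\ge0$. Then there is $\varrho\in L^1(\mathbb R_+)$ such that $u=b*u+F$ implies $u=F+\varrho*F$.

*Step 1: the limiting kernel.* Put $A=\chi J-I$ and
$$a(t)=\mathbb E_\star\big[\big((I-P)e^{t(P-I)}P^\chi S^\circ\big)S^{\circ\top}\big]B .$$
Both $a$ and $a'$ are $O(e^{-c_0t})$. With $\zeta=1/(1+x)$, which lies in $\mathbb D$ when $\operatorname{Re}x\ge0$,
$$\chi J+\hat a(x)=\zeta^{1-\chi}H(\zeta).$$
Hence $b=-A^{-1}a$ satisfies the Paley–Wiener condition.

On $\operatorname{Re}x\ge-c_0/2$, the transform $\hat b$ is analytic and vanishes at infinity. The condition therefore persists on $\operatorname{Re}x\ge-c$ for some $c\in(0,c_0/2)$, which we fix. Applying the theorem to $e^{ct}b(t)$ gives $\int e^{ct}|\varrho(t)|\,dt<\infty$.

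*Step 2: eliminating the chains.* Let $\tau$ be the first $k$ with $|\hat s_k-s_\star|>\varepsilon$, and restrict throughout to $k\le K_n$. Put $u_k=\tilde s_k-s_\star$, $u(t)=u_{\lfloor nt\rfloor}$ and $w_k=q_k-\pi_\star$. Set
$$\ell_k=\delta e^{-ck/n}+\epsilon_n,\qquad\Xi=\max_{k\le\tau}|u_k|/\ell_k,$$
where $\epsilon_n\to0$ is a positive deterministic sequence dominating (3) and all $o(1)$ terms below. By (3) and (4), for $k\le\tau$,
$$|\hat s_k-s_\star|+\|w_k\|\le C(1+\Xi)\ell_k.\tag{10}$$

Define the zero-mass family
$$r_k=(\pi_{\hat s_k}-\pi_\star)(I-P)+(q_k-\pi_{\hat s_k})(P_{\hat s_k}-P).$$
Then $q_kP_{\hat s_k}=\pi_\star+w_kP+r_k$ and $w_{k+1}=w_kR+r_k/n$, where $R=R_{s_\star}$. Consequently
$$q_kP_{\hat s_k}^\chi S=\pi_\star S+\chi\,r_kS^\circ+w_0R^kP^\chi S^\circ+\frac1n\sum_{t<k}r_tR^{k-1-t}P^\chi S^\circ .$$
For $t<\tau$, (9) and (10) give
$$r_tf=\pi_\star\big[((I-P)f)S^{\circ\top}\big]B(\hat s_t-s_\star)+O\big(\varepsilon(1+\Xi)\ell_t\|f\|_\infty\big).$$

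By (8), $\|R^jP^\chi S^\circ\|_\infty\le Ce^{-c_0j/n}$. Moreover,
$$t\mapsto\pi_\star\big[((I-P)R^{\lfloor nt\rfloor}P^\chi S^\circ)S^{\circ\top}\big]B$$
converges to $a$ in $L^1$. To see this, expand in powers of $\bar P$. The binomial weights converge to Poisson weights, each coefficient converges by the law of large numbers, and A2 provides domination.

Put $v_k=(a*u)(k/n)$. Since $u$ is bounded, we obtain for $k<\tau$
$$q_kP^\chi_{\hat s_k}S-s_\star=\chi Ju_k+v_k+O((1+\varepsilon\Xi)\ell_k).$$

*Step 3: solving the fast recursion.* On the event of Lemma 1, (2) becomes
$$u_{k+1}=(I+\rho A)u_k+\rho\big[v_k+\xi_{k+1}+O((1+\varepsilon\Xi)\ell_k)\big].$$
The eigenvalues of $A$ have negative real parts, so $\|(I+\rho A)^j\|\le Ce^{-c'\rho j}$. By Azuma–Hoeffding and a union bound, the filtered noise stopped at $\tau$ is $O(\sqrt\rho\log n)$ for all $k\le K_n$, with probability $1-o(1)$.

Also $v_0=0$ and $|v_{k+1}-v_k|\le C/n$. Filtering $v$ therefore produces $-A^{-1}v_k+O(1/(n\rho))$. Thus, for $k=\lfloor nt\rfloor\le\tau$,
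$$u(t)=(b*u)(t)+O((1+\varepsilon\Xi)\ell_k).$$

Step 1 now gives $\Xi\le C(1+\varepsilon\Xi)$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $\Xi\le2C$. For small $\delta_0$ and large $n$, (10) then excludes $\tau\le K_n$ and proves stability. ∎

### B.2 Proof of Theorem 1(ii)

That noise drives a stochastic approximation away from an unstable point is classical (Pemantle, 1990). Here the point moves, and we need a bound on the escape time.

*Step 1: the moving equilibrium.* Condition on the state at time $k_0$, relabel that time as $0$, and take $q_0=\hat q_0$. The bound (3) remains valid.

Let $D=S(z',y)-S(z,y)$ be the increment over one transition. Apply Lemma 1 to the families $P_sS$ and $\mathbb E_s[DD^\top|z,y]$. Let $\tau$ be the first time at which either of these bounds fails or $|\hat s_k-s_\star|>\varepsilon$. It suffices to find $T$ with $\mathbb P(\tau>Tn)\to0$.

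By (4), there is $k_1=\lceil T_1(\varepsilon)n\rceil$ such that $\|q_k-\pi_\star\|\le C\varepsilon$ for $k_1\le k\le\tau$. The matrix $A=J-I$ is invertible. By (5), for small $\varepsilon$ and large $n$, the map
$$s\mapsto s-A^{-1}(q_kP_sS-s)$$
is a contraction of a ball of radius $C'\varepsilon$ about $s_\star$. Its fixed point $\sigma_k$ satisfies, for $k_1\le k<\tau$,
$$|\sigma_{k+1}-\sigma_k|\le C\|q_{k+1}-q_k\|\le C\varepsilon/n\le C\varepsilon\rho^{3/2}.$$

Put $Y_k=\tilde s_k-\sigma_k$, and write $\mathbb E_k$ for expectation given the past. Since $|e_k|=o(\sqrt\rho)$, equations (2) and (5) give, for $k_1\le k<\tau$,
$$Y_{k+1}=Y_k+\rho(AY_k+b_k+\xi_{k+1}),\qquad|b_k|\le C(\varepsilon|Y_k|+|d_k|+\varepsilon\sqrt\rho),\tag{11}$$
with $b_k$ known at time $k$. Moreover $\mathbb E_k[\xi_{k+1}\xi_{k+1}^\top]=\Gamma+O(\varepsilon)$, where $\Gamma=\mathbb E_\star[DD^\top]$.

*Step 2: the noise excites the unstable space.* Let $x^\top$ be a left eigenvector of $J$ whose eigenvalue has real part greater than $1$. Since $J=-\mathbb E_\star[DS^{\circ\top}]B$, the variable $x^\top D$ is not almost surely zero. But $x^\top$ annihilates the stable subspace of $A$. Hence the range of $\Gamma$ is not contained in that subspace.

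Let $\Pi_+$ and $\Pi_-$ be the unstable and stable spectral projections of $A$. Put
$$Q_\pm=\int_0^\infty(e^{\mp tA}\Pi_\pm)^\top e^{\mp tA}\Pi_\pm\,dt .$$
Then $A^\top Q_\pm+Q_\pm A=\pm\Pi_\pm^\top\Pi_\pm$, and $\operatorname{tr}(Q_+\Gamma)>0$. For small $\alpha_1>0$, the matrix $Q=Q_+-\alpha_1Q_-$ therefore satisfies
$$A^\top Q+QA\succeq c_1I,\qquad\operatorname{tr}(Q\Gamma)\ge c_1$$
for some $c_1>0$.

*Step 3: a function that increases on average.* By (11),
$$\mathbb E_k[Y_{k+1}^\top QY_{k+1}]-Y_k^\top QY_k\ge(c_1-C\varepsilon)\rho(|Y_k|^2+\rho)-C\rho|Y_k||d_k|.$$
For a constant $\Lambda$, put $d'_{k+1}=(1-\Lambda\rho)(d_k+\tilde s_{k+1}-\tilde s_k)$. For large $n$, A3 gives $|d_{k+1}|\le|d'_{k+1}|$. Also
$$\mathbb E_k|d'_{k+1}|^2-|d_k|^2\le-\Lambda\rho|d_k|^2+C\rho(|Y_k|^2+|d_k|^2+\rho),$$
with $C$ independent of $\Lambda$.

Define
$$W_k=Y_k^\top QY_k-\alpha_2|d_k|^2,\qquad Z_k=|Y_k|^2+|d_k|^2+\rho .$$
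Let $W'_{k+1}\le W_{k+1}$ be obtained by using $d'_{k+1}$ in place of $d_{k+1}$. Choose $\varepsilon$ and $\alpha_2$ small, and then $\Lambda$ large. This gives
$$\mathbb E_k[W'_{k+1}-W_k]\ge c\rho Z_k,\qquad|W'_{k+1}-W_k|\le C\rho\sqrt{Z_k},\qquad|W_k|\le CZ_k .$$

Let $F(x)=\operatorname{arsinh}(\alpha_3x/\rho)$. It is increasing, and $|F''|\le(\alpha_3/\rho)F'$. For $\alpha_3\le1$, its derivative therefore changes by a bounded factor between $W_k$ and $W'_{k+1}$. For small $\alpha_3$, Taylor's formula gives
$$\mathbb E_kF(W_{k+1})-F(W_k)\ge(c-C\alpha_3)\,\rho Z_kF'(W_k)\ge c'\rho .$$
The last step uses $F'(W_k)\ge\alpha_3/(\rho+\alpha_3|W_k|)$.

Since $|F(W_k)|\le C\log n$, optional stopping yields
$$\mathbb E(\tau-k_1)_+\le C\rho^{-1}\log n=o(n).$$
The claim follows with $T=T_1+1$. ∎

### B.3 Proof of Theorem 2

Use the complex inner product $\langle f,g\rangle=\mathbb E_\star[f\bar g]$, with norm $\|\cdot\|_2$. The operator $P$ is a contraction. For $0\neq a\in\mathbb C^d$ and $\zeta\in\mathbb D$, write
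$$v=a^\top S^\circ,\qquad g=(I-\zeta P)^{-1}v,\qquad b=a^\top B^{-1}\bar a>0 .$$
Then $\|v\|_2^2\le\lambda b$. If $\omega\,a^\top H(\zeta)=a^\top$ for a scalar $\omega$, multiplication on the right by $B^{-1}\bar a$ gives
$$\omega\,\langle(I-P)g,v\rangle=b.\tag{12}$$

*The case $\chi=0$.* Suppose $\det(I-\zeta H(\zeta))=0$. Then $\zeta\ne0$, and (12) holds with $\omega=\zeta$. Put $u=\zeta(I-P)g$, so that $\langle u,v\rangle=b$. Cauchy–Schwarz and $\lambda<1$ give $\|u\|_2^2>b$.

The function $w=v-u=(1-\zeta)g$ satisfies $(I-P)w=xu$, where $x=(1-\zeta)/\zeta$ has nonnegative real part. Hence
$$\operatorname{Re}\langle(I-P)w,w\rangle=(\operatorname{Re}x)(b-\|u\|_2^2)\le0 .$$
As $P$ is a contraction, $Pw=w$. Since $w$ is centered, A2 gives $w=0$. Then $\|u\|_2^2=b$, a contradiction. Theorem 1(i) applies.

*Part (i).* We have $I-J=(B^{-1}-C_0+C_1)B$. Its eigenvalues are real and have the same signs as those of the first factor. Theorem 1(ii) gives the repelling case.

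Suppose that factor is positive definite and $\det(I-H(\zeta))=0$. Put $u=(I-P)g$. Since $v=(1-\zeta)g+\zeta u$, (12) gives
$$b=(1-\zeta)\langle g,u\rangle+\zeta\|u\|_2^2 .$$
As before, $\|u\|_2^2>b$. Cauchy–Schwarz for the nonnegative form of $I-P$ gives
$$b^2\le\langle g,u\rangle\,\langle(I-P)v,v\rangle .$$
The last factor is less than $b$ by hypothesis, so $\langle g,u\rangle>b$. Taking real parts in the expression for $b$, with $\operatorname{Re}\zeta\in[0,1]$, gives a contradiction.

*Part (ii).* We use two lemmas. Say that $P$ satisfies $(E_\kappa)$ if every number $p=\langle Pg,g\rangle$ with $\|g\|_2=1$ obeys
$$(1+\kappa)|p|-(1-\kappa)\operatorname{Re}p\le2\kappa .$$
Every sampler satisfies $(E_1)$.

**Lemma 3.** *If $(E_\kappa)$ holds with $\kappa\in[0,1]$ and $\lambda(1+\kappa)<1$, then the hypotheses of Theorem 1(i) hold for $\chi=1$.*

*Proof.* Condition $(E_\kappa)$ implies $\operatorname{Re}p\ge-\kappa$. If $a^\top J=xa^\top$, then
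$$b\operatorname{Re}x=\operatorname{Re}\langle(I-P)v,v\rangle\le(1+\kappa)\lambda b<b .$$

By the argument principle, it remains to exclude zeros of $\det(I-\omega H(\zeta))$ on $\partial\mathbb D$ for all $\omega\in[0,1]$. Indeed, the number of zeros in $\mathbb D$ is then constant in $\omega$, and there are none at $\omega=0$.

At such a boundary zero, (12) gives $\langle(I-P)g,v\rangle=(1+t)\|v\|_2^2$ with $t$ real and $t>\kappa$. Since $(I-P)g=v-(1-\zeta)Pg$,
$$(1-\zeta)\langle Pg,v\rangle=-t\|v\|_2^2.\tag{13}$$
In particular $\zeta\ne1$. Normalize $\|g\|_2=1$ and put $p=\langle Pg,g\rangle$.

On $\partial\mathbb D$, both $\zeta/(1-\zeta)$ and $(1-\zeta)\bar\zeta$ are purely imaginary. By (13), $\zeta\langle Pg,v\rangle$ is then purely imaginary. As $v=g-\zeta Pg$, this means
$$\operatorname{Re}(\zeta p)=|\zeta|^2\|Pg\|_2^2,\qquad\text{so}\qquad\|v\|_2^2=1-\operatorname{Re}(\zeta p)>0 .$$
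The real part of (13) now gives
$$0=t\,(1-\operatorname{Re}(\zeta p))+\operatorname{Re}((1-\zeta)p)>\kappa+\operatorname{Re}p-(1+\kappa)\operatorname{Re}(\zeta p).$$
But $\operatorname{Re}(\zeta p)\le(\operatorname{Re}p+|p|)/2$, so the right side is nonnegative by $(E_\kappa)$. This is a contradiction. ∎

**Lemma 4.** *A product of $m\geq2$ orthogonal projections satisfies $(E_{\kappa_m})$.*

*Proof.* Put $N=m+1$. After conjugating if necessary, write $p=|p|e^{i(\pi-\vartheta)}\ne0$ with $\vartheta\in[0,\pi]$. We first show
$$|p|\cos^N(\vartheta/N)\le\kappa_m.\tag{14}$$
This is the known sinusoidal-spiral bound on the numerical range (Swartworth et al., 2023). We include a short proof.

Let $g_0=g$, let $g_1,\dots,g_m$ be its successive projections, and let $g_N=pg_0$, which is the projection of $g_m$ onto $g_0$. Then $\langle g_j,g_{j-1}\rangle=\|g_j\|_2^2$ for $1\le j\le N$.

Put $\omega=|p|^{1/N}e^{i(\pi-\vartheta)/N}$ and $f_j=\omega^{-j}g_j$. Then $f_N=f_0$ and $\langle f_j,f_{j-1}\rangle=\bar\omega\|f_j\|_2^2$. So $\bar\omega$ lies in the numerical range of the cyclic shift, which is the convex hull of the $N$th roots of unity. By symmetry so does $\omega$. The edge from $1$ to $e^{2\pi i/N}$ gives $|\omega|\cos(\vartheta/N)\le\cos(\pi/N)$, which is (14).

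Condition $(E_{\kappa_m})$ reads $|p|\,(1-(1-\kappa_m)x)\le\kappa_m$, where $x=\sin^2(\vartheta/2)$. By (14), it suffices to prove
$$\cos^N(\vartheta/N)\ge1-(1-\kappa_m)x .$$
Equality holds at $x=0$ and $x=1$. The derivative of the left side with respect to $x$ is $-2/G(\vartheta)$, where the factorization of the Chebyshev polynomial of the second kind gives
$$G(\vartheta)=\frac{\sin\vartheta}{\sin(\vartheta/N)\cos^{N-1}(\vartheta/N)}=2^{N-1}\prod_{1\le j<N/2}\Big(1-\frac{\cos^2(j\pi/N)}{\cos^2(\vartheta/N)}\Big).$$
The function $G$ is positive and decreasing on $(0,\pi)$. The left side is therefore concave in $x$ and lies above its chord. ∎

Each Gibbs update is a conditional expectation, hence an orthogonal projection. Lemmas 3 and 4 prove (ii).

*Part (iii).* Use the model of Section 5.2. On two states, the Metropolis flip has $r_1=-1$. Then (6) gives $J=2\lambda$, and Theorem 1(ii) proves the first claim.

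For the second claim, it suffices to construct irreducible scans with $r_1\le-\kappa_m+\epsilon$ for any $\epsilon>0$. On a finite set, such a scan satisfies A2 near $s_\star$.

Let $\mathbf e_j\in\mathbb R^2$ be the unit vector at angle $j\pi/(m+1)$. For $1\le j\le m$, choose a nonzero $\mathbf n_j\in\mathbb Z^2$ nearly orthogonal to $\mathbf e_j$. Let $O_j$ be the orthogonal projection onto $\mathbf n_j^\perp$. Then $\mathbf e_0^\top O_m\cdots O_1\mathbf e_0$ can be made arbitrarily close to
$$\cos^m\tfrac{\pi}{m+1}\,\cos\tfrac{m\pi}{m+1}=-\kappa_m .$$

Let $\mathsf D$ be the set of lattice points in the disc of radius $r$ about the origin. Take a prime $M$ much larger than $r\max_j|\mathbf n_j|^2$. Let $z$ be uniform on
$$\Big\{z\in\mathbb Z_M^m:\ x(z):=\sum_jz^{(j)}\mathbf n_j\bmod M\ \in\mathsf D\Big\},\qquad S(z)=\mathbf e_0^\top x(z).$$
The linear map $x$ is onto $\mathbb Z_M^2$, so $x(z)$ is uniform on $\mathsf D$.

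For $x,x'\in\mathsf D$, the determinant $\det(x'-x,\mathbf n_j)$ vanishes modulo $M$ only if it is zero. Updating coordinate $j$ therefore draws $x'$ uniformly from the lattice points on the chord through $x$ parallel to $\mathbf n_j$. Their mean lies within $|\mathbf n_j|$ of the chord's midpoint $O_jx$. Hence, as $r\to\infty$,
$$PS=\mathbf e_0^\top O_m\cdots O_1x+O(1).$$
The covariance of $x$ is a multiple of the identity, of order $r^2$. It follows that
$$\mathbb E[S\,PS]/\mathbb E[S^2]\to\mathbf e_0^\top O_m\cdots O_1\mathbf e_0 .$$

On some communicating class this ratio is no larger than on the whole space. Restrict the model to that class, which leaves the updates unchanged. Centering $S$ there can only decrease a negative ratio. This gives the required scan. ∎

### B.4 Proof of Theorem 3

Work on the event of Section B.1, where $|\hat s_k-s_\star|+\|q_k-\pi_\star\|\le C\ell_k$. Let $\hat S=(I-P)^{-1}P^\chi S^\circ$ and $K=\lceil Tn\rceil$. By (1), invariance and A2,
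$$n(q_k-q_{k+1})\hat S=(q_k-\pi_{\hat s_k})(I-P_{\hat s_k})\hat S=q_kP^\chi_{\hat s_k}S-\pi_{\hat s_k}S+O(\ell_k^2).$$
Sum (2) and divide by $n\rho$. Using (3), Lemma 1 and the boundedness of $\xi_k$, we get
$$\frac1n\sum_{k<K}(q_kP_{\hat s_k}^\chi S-\hat s_k)=o_{\mathbb P}(1).$$
By (9), $\hat s_k-\pi_{\hat s_k}S=(I-C_0B)(\hat s_k-s_\star)+O(\ell_k^2)+o(1)$. Combining these three relations,
$$(I-C_0B)\,\frac1n\sum_{k<K}(\hat s_k-s_\star)=(q_0-q_K)\hat S+O(\delta^2)+o_{\mathbb P}(1).$$
Finally, $\|q_K-\pi_\star\|\le C\delta e^{-cT}+o(1)$, and (9) gives
$$(q_0-\pi_\star)\hat S=\Big(\sum_{l\ge\chi}C_l\Big)B(\hat s_0-s_\star)+O(\delta^2)+o(1).\qquad∎$$

## Appendix C. Proof of Theorem 4

Define the free energy
$$\mathcal F(q,s)=V(s)+\frac1n\sum_i\mathrm{KL}(q_iU\,\|\,\pi_{s,i}U).$$
The log-density of $\pi_{s,i}U$ at $u$ has gradient $B(s)(\mathbb E_s[S|u,y_i]-\mathbb E_s[S|y_i])$ in $s$. Therefore
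$$\nabla_s\mathcal F(q,s)=B(s)(s-qP_sS).\tag{15}$$
This gradient is Lipschitz in $s$, uniformly in $q$, and Lipschitz in $q$.

*Step 1: the chain update.* Fix an observation and a parameter, and drop their indices. Consider the following two laws of $(u,z')$:
$$\nu_1=qU(du)\,p(dz'|u),\qquad\nu_2=qP(dz')\,U(z',du).$$
Apply the chain rule, in both orders, to the divergence of $\nu_1$ from $\pi(dz')U(z',du)$. Data processing and Pinsker's inequality then give
$$\mathrm{KL}(qU\|\pi U)-\mathrm{KL}(qP\|\pi)=\mathrm{KL}(\nu_1\|\nu_2)\ge\mathrm{KL}(qU\|qPU)\ge\mathrm{KL}(qP\|qP^2)\ge\tfrac12\|qP-qP^2\|^2 .$$
Since $qP-\pi=\frac12\sum_{l\ge0}(qP-qP^2)\bar P^l$, A2 bounds the right side below by $c\|qP-\pi\|^2$. Also $\mathrm{KL}(qPU\|\pi U)\le\mathrm{KL}(qP\|\pi)$.

Put $G_k=q_kP_{\hat s_k}S-\pi_{\hat s_k}S$. By convexity of the divergence, (1), and averaging over observations,
$$\mathcal F(q_{k+1},\hat s_k)-\mathcal F(q_k,\hat s_k)\le-\frac cn|G_k|^2 .$$
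By (15), evaluating this difference at $\tilde s_{k+1}$ in place of $\hat s_k$ changes it by at most
$$\frac Cn(|d_k|+\rho)\le C\rho|d_k|^2+C\rho^2 .$$
Here we used $1/(n^2\rho)=O(\rho^2)$.

*Step 2: the statistics update.* Put $X_k=q_kP_{\hat s_k}S-\tilde s_k$. By (15),
$$\nabla_s\mathcal F(q_k,\tilde s_k)=-B(\tilde s_k)X_k+O(|d_k|).$$
Smoothness, (2) and Young's inequality give
$$\mathbb E_k\mathcal F(q_k,\tilde s_{k+1})-\mathcal F(q_k,\tilde s_k)\le-\tfrac12\upsilon_{\min}\rho|X_k|^2+C\rho(|d_k|^2+|e_k|^2)+C\rho^2 .$$
From (3),
$$\mathbb E_k|d_{k+1}|^2\le(1-\underline\gamma_n)|d_k|^2+\frac{\rho^2}{\underline\gamma_n}|X_k+e_k|^2+C\rho^2 .$$

*Step 3: summation.* Let $\mathcal W_k=\mathcal F(q_k,\tilde s_k)+|d_k|^2$. For large $n$, A3 lets the negative terms absorb the positive multiples of $|X_k|^2$ and $|d_k|^2$. Thus
$$\mathbb E_k\mathcal W_{k+1}-\mathcal W_k\le-\frac cn\big(|X_k|^2+|d_k|^2+|G_k|^2\big)+C\rho|e_k|^2+C\rho^2 .$$
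Lemma 1 gives $\mathbb E|e_k|^2\le Cn^{-1}\log^4n=o(\rho)$. Moreover,
$$\nabla V(\hat s_k)=B(\hat s_k)(G_k-X_k-d_k).$$
Sum over $k<K$ and use $\mathcal W_0-\mathcal W_K\le\Delta$. This yields
$$\frac1K\sum_{k<K}\mathbb E|\nabla V(\hat s_k)|^2\le C\Big(\frac{n\Delta}K+n\rho^2\Big).$$
Since $n\rho^2=\rho_0^2n^{-1/3}$, the theorem follows. ∎
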